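# A SHORT PROOF OF OVERTAKING OPTIMALITY FOR A CLASS OF PERIODIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Leizarowitz and Zaslavski on the existence of overtaking optimal solutions for control problems that are periodic in the state. The hypotheses are theirs: controllability, a growth condition, a running cost that fades with time, and lower semicontinuity and attainment of the minimal costs on unit intervals. The proof consists of one inequality and one passage to the limit. It also bounds the excess cost of the solution at every real horizon.

*Mathematics Subject Classification.* 49J15, 49J99.

*Key words and phrases.* Excess cost, infinite horizon, overtaking optimality, periodic integrand.

## 1. Introduction

Control problems on an unbounded time interval often have divergent total cost, so that trajectories must be compared over long finite horizons. The overtaking criteria which formalize this comparison come from the theory of economic growth [4, 8]. Their use in control theory is described in [3], and uniform versions are studied in [2]. Costs that are periodic in the state occur, for instance, in models of one-dimensional crystals [1].

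Our subject is the minimization of $\int_0^T f_0(z,u,t)\,dt$ as $T\to\infty$, where $z'=f(z,u)$ and both $f$ and $f_0$ are periodic in $z$. Building on [5], Leizarowitz and Zaslavski proved that, under the hypotheses recalled in Section 2, every initial state admits a trajectory whose cost on $[0,T]$ exceeds the least possible cost by a quantity tending to zero [6, Theorem 5.2]. Related discrete-time results are found in [9], for time-dependent objectives on a compact metric space, and in [7], where reachability conditions link finite and infinite horizon optimality.

The proof in [6], the only earlier proof of this theorem known to us, has three stages.

- It passes to a discrete-time problem and verifies the hypotheses needed there (relations (5.2)–(5.6) and (5.13), and Lemma 5.1).
- It solves that problem by shortening long steps, constructing exact finite horizon minimizers and taking their limit (Lemma 4.1 and Theorems 4.1 and 4.2).
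- It returns to real horizons by estimating the variation of the value function between consecutive integers (Lemma 5.2 and the proof of Theorem 5.2).

We keep three ideas from that proof: splicing two trajectories modulo $\mathbf Z^n$, taking a diagonal limit at integer times, and joining the limit points by optimal arcs. The simplification comes from applying the splice to *arbitrary* trajectories at *real* times, whereas its counterpart [6, (4.9)] concerns discrete minimizers. The resulting inequality says that the excess cost of every trajectory is almost nondecreasing in the horizon. It applies both before and after the passage to the limit. Consequently we need no discrete-time existence theorem, no shortening of steps, no exact minimizers on long intervals, and no estimate on the variation of the value function.

Section 2 contains the hypotheses, the theorem and its complete proof. In Section 3, which is not needed for the main theorem, the same splice yields the approximate solutions of [6, Theorem 5.1], for which semicontinuity and attainment are not assumed.

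## 2. Overtaking optimal solutions of periodic control problems

Let $|\cdot|$ denote the maximum norm. Let $\Omega\subset R^m$ be closed, and let $f:R^n\times\Omega\to R^n$ and $f_0:R^n\times\Omega\times[0,\infty)\to R^1$ be continuous. An *admissible pair* $p=(z,u)$ on an interval consists of a locally absolutely continuous function $z$ and a measurable $\Omega$-valued function $u$ such that $z'=f(z,u)$ almost everywhere. Its cost on $[0,T]$ is
$$C_T(p)=\int_0^T f_0(z(t),u(t),t)\,dt.$$

The standing assumptions are those of [6, Section 5].

(1) Both $f$ and $f_0$ are $\mathbf Z^n$-periodic in $z$.

(2) If $E\subset\Omega$ is bounded, then $f$ is bounded on $R^n\times E$ and $f_0$ is bounded on $R^n\times E\times[0,\infty)$.

(3) If $E\subset\Omega$ is bounded, then $f_0(\cdot,\cdot,t)\to0$ uniformly on $R^n\times E$ as $t\to\infty$.

(4) The inequality $f_0(z,u,t)\ge-d_0\phi_0(t)$ holds everywhere, where $d_0>0$ and $\phi_0\ge0$ is a bounded function tending to zero at infinity.

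(5) There is $d_1>0$ such that, whenever $x\in[0,1]^n$ and $y-x\in[0,1]^n$, some admissible pair on $[0,1]$ with $|u|\le d_1$ leads from $x$ to $y$.

(6) For each $T>0$ there are $\alpha_T,\beta_T>0$ such that $\alpha_T|f(z,u)|\le f_0(z,u,t)$ whenever $t\in[0,T]$ and $|u|\ge\beta_T$.

By Assumption 4, $f_0$ is bounded below, so costs on bounded intervals are well defined in $(-\infty,\infty]$. Let $\sigma(x,T)$ be the infimum of $C_T$ over the admissible pairs on $[0,T]$ starting at $x$. For an integer $i\ge0$, let $v_i(x,y)$ be the infimum of $\int_i^{i+1}f_0(z,u,t)\,dt$ over the admissible pairs on $[i,i+1]$ leading from $x$ to $y$, with $\inf\emptyset=\infty$.

We use controllability in the following form.

**(C)** *For all $a,b\in R^n$ and $T\ge0$, some admissible pair on $[T,T+1]$ with $|u|\le d_1$ leads from $a$ to a point $b+q$ with $q\in\mathbf Z^n$.*

Indeed, choose $l,q\in\mathbf Z^n$ such that $a-l$ and $b+q-a$ lie in $[0,1]^n$. Assumption 5 joins $a-l$ to $b+q-l$, and we translate this pair by $l$ in space and by $T$ in time. Repeated use of (C), with Assumptions 2 and 4, shows that $\sigma(x,T)$ is finite.

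Put
$$\omega(T)=\sup\{f_0(y,w,t)-f_0(z,u,t):\ y,z\in R^n,\ w,u\in\Omega,\ |w|\le d_1,\ t\in[T,T+1]\}.$$
Assumptions 2–4 give
$$0\le\omega(T)<\infty,\qquad \lim_{T\to\infty}\omega(T)=0. \tag{2.1}$$

As in [6], an admissible pair $p^*$ on $[0,\infty)$ is called *overtaking optimal* if for each $\epsilon>0$ there is $T_\epsilon>0$ with the following property: $C_T(p^*)<C_T(p)+\epsilon$ whenever $T>T_\epsilon$ and $p$ is an admissible pair on $[0,T]$ with the same initial state. Thus $T_\epsilon$ may not depend on $p$.

The next statement is [6, Theorem 5.2], supplemented by an explicit bound.

**Theorem 2.1.** *Let Assumptions 1–6 hold. Suppose that each $v_i$ is lower semicontinuous on $R^n\times R^n$, and that the infimum defining $v_i(x,y)$ is attained whenever it is finite. Then for each $x\in R^n$ there is an admissible pair $p^*$ on $[0,\infty)$, starting at $x$, such that*
$$0\le C_T(p^*)-\sigma(x,T)\le\omega(T)\quad\text{for all } T>0. \tag{2.2}$$
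*In particular, $C_T(p^*)-\sigma(x,T)\to0$ as $T\to\infty$, and $p^*$ is overtaking optimal.*

One lemma is needed. Fix $x$, and define the *excess cost* of an admissible pair $p$ starting at $x$ by
$$D_T(p)=C_T(p)-\sigma(x,T)\ge0.$$

**Lemma 2.1.** *Let $T>0$ and $S\ge T+1$. Under the standing assumptions, every admissible pair $p$ on $[0,S]$ starting at $x$ satisfies*
$$D_T(p)\le D_S(p)+\omega(T).$$

*Proof.* We may suppose that $p=(z,u)$ has finite cost on $[0,S]$, and hence on every subinterval. Let $r$ be any admissible pair on $[0,T]$ starting at $x$. Define a pair $r*p$ on $[0,S]$ as follows. On $[0,T]$ it equals $r$. On $[T,T+1]$ it travels by (C) to a point $z(T+1)+q$ with $q\in\mathbf Z^n$. On $[T+1,S]$ it equals $(z+q,u)$.

The middle piece costs at most $\omega(T)$ more than the corresponding piece of $p$. By periodicity, the last piece is admissible and costs the same as the corresponding piece of $p$. Therefore
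$$\sigma(x,S)\le C_S(r*p)\le C_T(r)+C_S(p)-C_T(p)+\omega(T). \tag{2.3}$$
Take the infimum over $r$ and rearrange. □

*Proof of Theorem 2.1.* For each integer $k\ge1$, choose an admissible pair $p_k=(z_k,u_k)$ on $[0,k]$, starting at $x$, with $D_k(p_k)\le1/k$. By Lemma 2.1,
$$C_N(p_k)\le\sigma(x,N)+\omega(N)+1/k\quad\text{for all integers } k>N\ge1. \tag{2.4}$$

On $R^n\times\Omega\times[0,N]$ the function $\alpha_N|f|-f_0$ is bounded above by a constant $c_N$. This follows from Assumption 6 where $|u|\ge\beta_N$, and from Assumptions 2 and 4 elsewhere. Integrating along $p_k$ gives
$$\alpha_N|z_k(N)-x|\le C_N(p_k)+Nc_N.$$
By (2.4), the sequence $\{z_k(N)\}_{k>N}$ is thus bounded for each $N$. Along a diagonal subsequence, $z_k(N)$ converges to a point $y_N$ for every integer $N\ge0$, with $y_0=x$. Along this subsequence, lower semicontinuity and (2.4) give
$$\sum_{i=0}^{N-1}v_i(y_i,y_{i+1})\le\liminf_k\sum_{i=0}^{N-1}v_i(z_k(i),z_k(i+1))\le\liminf_k C_N(p_k)\le\sigma(x,N)+\omega(N).$$

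The functions $v_i$ are bounded below, so each $v_i(y_i,y_{i+1})$ is finite and is attained by an admissible pair on $[i,i+1]$. Let $p^*$ be the concatenation of these pairs. The last display says that $D_N(p^*)\le\omega(N)$ for all integers $N\ge1$.

Now let $T>0$ be real. For every integer $N\ge T+1$, Lemma 2.1 gives
$$D_T(p^*)\le\omega(N)+\omega(T).$$
Letting $N\to\infty$ proves (2.2). The last two assertions follow from (2.1), since $\sigma(x,T)\le C_T(p)$ for every competitor $p$. □

*Remark 2.1.* Assumption 3 and the decay of $\phi_0$ were used only to obtain $\omega(T)\to0$. The proof therefore applies unchanged to $f_0+1$. For that integrand the conclusion of [6, Lemma 5.2], that the variation of $\sigma(x,\cdot)$ over $[N,N+1]$ tends to zero, is false. So that estimate is not used here even implicitly.

## 3. Approximate solutions without lower semicontinuity

When nothing is assumed about the functions $v_i$, the limit can be replaced by successive splices at widely spaced times. This construction comes from [6, Theorem 4.3], and (2.3) shortens its analysis. In view of (2.1), the following result contains [6, Theorem 5.1].

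**Theorem 3.1.** *Let Assumptions 1–6 hold. For each $x\in R^n$ and $\epsilon>0$ there is an admissible pair $p$ on $[0,\infty)$, starting at $x$, such that*
$$C_T(p)\le\sigma(x,T)+\epsilon+\omega(T)\quad\text{for all } T>0.$$

*Proof.* For $j\ge1$ choose times $T_j>0$ and admissible pairs $p_j$ on $[0,T_j]$, starting at $x$, such that
$$T_{j+1}\ge T_j+1,\qquad \omega(T_j)\le2^{-j-1}\epsilon,\qquad D_{T_j}(p_j)\le2^{-j-1}\epsilon.$$
Put $r_1=p_1$ and $r_{j+1}=r_j*p_{j+1}$. Since $C_{T_j}(p_{j+1})\ge\sigma(x,T_j)$, inequality (2.3) gives
$$D_{T_{j+1}}(r_{j+1})\le D_{T_j}(r_j)+D_{T_{j+1}}(p_{j+1})+\omega(T_j).$$
Summing, we obtain $D_{T_j}(r_j)\le\epsilon$ for all $j$. Each $r_{j+1}$ extends $r_j$, so together they define an admissible pair $p$ on $[0,\infty)$ with $D_{T_j}(p)\le\epsilon$ for all $j$. Given $T>0$, apply Lemma 2.1 with $S=T_j\ge T+1$. □
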